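# Normalizing the Pseudo-joint Asymmetric Laplace Likelihood: Asymptotically Conservative Credible Intervals for a Common Slope under I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian estimation of several regression quantiles, the product of asymmetric Laplace densities is left unnormalized because the normalized product misses the quantiles. The unnormalized product, however, can give very short credible intervals for a slope shared by the quantiles. We ask what the discarded normalized likelihood does to this slope. We take a linear model with bounded centered covariates and i.i.d. errors having finite Fisher information and a moment of order greater than one. The number of quantile levels grows polynomially but sublinearly in the sample size, its ratio to the scale diverges slowly, and the priors satisfy mild positivity conditions. We prove a Bernstein–von Mises theorem for the slope. For every such error density, credible intervals have at least their nominal coverage in the limit. They are also asymptotically shorter than the least squares intervals, except for normal errors, where the two agree. For log-concave errors the coverage is exact and the posterior is efficient. The proof rests on an information inequality for the log-concave projection. We also give a population version of this inequality for a fixed number of levels.

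*AMS (2000) subject classification.* Primary 62F15; Secondary 62J05, 62G20.

*Keywords and phrases.* Asymmetric Laplace density, Bernstein–von Mises theorem, Composite quantile regression, Log-concave projection, Misspecification.

## 1 Introduction

Consider the linear model

$$Y_i=x_i^T\beta_0+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}p_0,\qquad i=1,\dots,n,\tag{1}$$

where the intercept is absorbed into $p_0$. All conditional quantiles share the slope $\beta_0\in\mathbb R^d$. Koenker (1984) and Zou and Yuan (2008) estimate it by minimizing $\sum_{j=1}^K\sum_{i=1}^n\rho_{\tau_j}(Y_i-\mu_j-x_i^T\beta)$, where $\rho_\tau(u)=u(\tau-1_{(u\le0)})$.

Yu and Moyeed (2001) based Bayesian inference for one quantile on the asymmetric Laplace density (ALD), which is proportional to $e^{-\rho_\tau}$. Sriram, Ramamoorthi and Ghosh (2016) multiplied $K$ such densities. With a common scale $\sigma$, their pseudo-density for the error and its normalized version are

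$$\tilde f_\mu(y)=\exp\Big\{-\frac1\sigma\sum_{j=1}^K\rho_{\tau_j}(y-\mu_j)\Big\},\qquad f_\mu(y)=\frac{\tilde f_\mu(y)}{\int\tilde f_\mu}.\tag{2}$$

They proved posterior consistency for the pseudo-likelihood and made two further observations. First, under $f_\mu$ the intercepts $\mu_j$ need not converge to the quantiles, so they set $f_\mu$ aside. Second, in their simulations the credible intervals for a common slope under $\tilde f_\mu$ fell short of nominal coverage. At small and moderate sample sizes the shortfall grew with $K$.

These observations suggest a question: is the normalized likelihood also misleading about the common slope? The normalizing constant does not involve $\beta$, so it can act on the slope only by moving the intercepts. We show that it moves them to where the slope needs them. Suppose that $p_0$ has finite Fisher information $I_0$ and a moment of order greater than one, and let $K$ and $K/\sigma$ grow as in Assumption 3 below. Up to a common design factor, we obtain the asymptotic ordering

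$$\frac1{I_0}\ \le\ \text{variance of the posterior's center}\ \le\ \text{variance of the normal limit of the posterior}\ \le\ \operatorname{Var}(\epsilon_1).$$

The middle inequality makes credible intervals conservative. The last makes them no longer than least squares intervals. Neither requires $p_0$ to be symmetric, log-concave or close to the working model.

Under misspecification the two middle quantities generally differ, and in either direction (Kleijn and van der Vaart 2012). For the ALD, the usual remedy is a sandwich correction (Sriram 2015; Yang, Wang and He 2016). Han, Kobayashi and Sugasawa (2026) and Rawat, Yadav and Prajapati (2026) show that other enlargements of the ALD can shift the intercept, and the latter note that the pseudo-true slopes remain correct in a location model. Chae, Kim and Kleijn (2019) prove an efficient Bernstein–von Mises theorem for correctly specified models with smooth symmetric errors. To our knowledge, a guarantee of coverage together with a gain over least squares has not been obtained for an uncorrected misspecified posterior.

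Our closest sources are on log-concave approximation. Dümbgen, Samworth and Schuhmacher (2011) characterize the log-concave projection and prove consistency of the associated regression estimator. They show that the distribution functions of $p_0$ and of its projection agree at the kinks of the projection. Our information inequality comes from the corresponding second-order condition. Priors on piecewise linear concave log-densities appear in Mariucci, Ray and Szabó (2020). Feng, Kao, Xu and Samworth (2024) construct the best convex M-estimator by score matching, and show that the log-concave projection can be much less efficient. We do not improve on their variance. Our result is that an ordinary posterior gives valid intervals with no estimate of that variance. The comparison with least squares is analogous to the theorem of Chernoff and Savage (1958) for rank tests.

Section 2 contains the main result. Section 3 compares the two likelihoods for fixed $K$. Section 4 gives examples, and Section 5 concludes.

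## 2 Main Result

Throughout, the levels satisfy $\sum_j\tau_j=K/2$, as do $\tau_j=j/(K+1)$. Since $\rho_\tau(u)=|u|/2+(\tau-\frac12)u$,

$$f_\mu(y)\propto\exp\Big\{-\frac LK\sum_{j=1}^K|y-\mu_j|\Big\},\qquad L:=\frac K{2\sigma}.\tag{3}$$

Let $\mathcal F_L$ be the class of densities $f=e^{-\varphi}$ with $\varphi$ convex and $L$-Lipschitz. We call the right derivative $\psi$ of $\varphi$ the score of $f$. It is nondecreasing, and $d\psi$ has mass at most $2L$. The density $f_\mu$ belongs to $\mathcal F_L$ and has score

$$\psi_\mu(y)=\sigma^{-1}\big(\#\{j:\mu_j\le y\}-K/2\big).$$

We write $F_0$ for the distribution function of $p_0$, $E_0$ for expectation under $p_0$, and $\|\cdot\|_0$ for the norm of $L^2(p_0)$. The risk of a density is $R(f)=-E_0\log f$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $L$ or $f$.

Our first assumption concerns the errors.

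**Assumption 1.** *The density $p_0$ is absolutely continuous, $I_0:=E_0\psi_0^2<\infty$ where $\psi_0=-p_0'/p_0$, and $E|\epsilon_1|^{1+a}<\infty$ for some $a>0$.*

By the Cauchy–Schwarz inequality, $p_0$ is then bounded, vanishes at $\pm\infty$ and is Hölder continuous of order $1/2$. For $\chi$ of bounded variation, integration by parts gives $\int p_0\,d\chi=E_0(\chi\psi_0)$.

We use the following facts from Dümbgen et al. (2011, Theorem 2.2 and Remark 2.3). Among upper semicontinuous log-concave densities, $R$ has a unique minimizer $f_*=e^{-\varphi_*}$, called the log-concave projection of $p_0$. Its risk is finite. Writing $E_*$ for expectation under $f_*$,

$$E_*h\le E_0h\ \text{ for all convex }h,\qquad E_*\varphi_*=E_0\varphi_*.\tag{4}$$

The equality is the stationarity of $R$ along normalized powers of $f_*$. The interior of $\{\varphi_*<\infty\}$ has $p_0$-probability one. Let $\psi_*$ be the right derivative of $\varphi_*$ there, and put

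$$I_*=E_0\psi_*^2,\qquad J_*=E_0(\psi_*\psi_0).$$

We reach $f_*$ through the classes $\mathcal F_L$. The next lemma is proved in Appendix A.

**Lemma 1.** *Suppose Assumption 1 holds and $L\ge1$. Then $R$ has a minimizer $f_L$ over $\mathcal F_L$, with distribution function $F_L$, score $\psi_L$ and expectation $E_L$, and the following hold.*

*(a) $f_L(y)\le Ce^{-c|y|}$ for all $y$.*

*(b) $F_0(t)=F_L(t)$ and $p_0(t)\ge f_L(t)$ at every $t$ in the support of $d\psi_L$.*

*(c) If $f\in\mathcal F_L$ has score $\psi$ and $\delta:=R(f)-R(f_L)\le1$, then $\|\psi-\psi_L\|_0^2\le CL^2\delta^{1/4}$.*

Part (b) says that wherever the fitted log-density bends, the true density is at least as high as the fitted one. This leads to the information inequality.

**Theorem 1.** *Under Assumption 1, $\|\psi_L-\psi_*\|_0\to0$ as $L\to\infty$, $E_0\psi_*=0$, $0<I_*\le J_*<\infty$, and*

$$\frac1{I_0}\le\frac{I_*}{J_*^2}\le\frac1{J_*}\le\operatorname{Var}(\epsilon_1).\tag{5}$$

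*If $p_0$ is log-concave, then $I_*=J_*=I_0$. The last inequality in (5) is an equality if and only if $p_0$ is normal.*

**Proof.** For $\chi$ of bounded variation,

$$(E_0-E_L)\chi=-\int(F_0-F_L)\,d\chi.\tag{6}$$

Let $u$ be Lipschitz. The measure $d(u\circ\psi_L)$ is carried by the support of $d\psi_L$, so Lemma 1(b) and (6) give $E_0u(\psi_L)=E_Lu(\psi_L)$. Hence $\psi_L$ has the same law under $p_0$ as under $f_L$. In particular $E_0\psi_L=0$. If $u$ is also nondecreasing, the second part of Lemma 1(b) gives

$$E_0[u(\psi_L)\psi_0]=\int p_0\,d(u\circ\psi_L)\ge\int f_L\,d(u\circ\psi_L)=E_L[u(\psi_L)\psi_L]=E_0[u(\psi_L)\psi_L].\tag{7}$$

Taking $u(s)=s$, we get $E_0\psi_L^2\le E_0(\psi_L\psi_0)$, and hence $E_0\psi_L^2\le I_0$. Now take $u(s)=\operatorname{sign}(s)(|s|-T)_+$. Since $u(s)s\ge u(s)^2$, (7) gives

$$\|(|\psi_L|-T)_+\|_0\le\|\psi_0\,1_{(|\psi_L|>T)}\|_0 .$$

The event on the right has probability at most $I_0/T^2$. Therefore the family $\{\psi_L^2\}$ is uniformly integrable under $p_0$.

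Next we let $L\to\infty$. The functions $\varphi^{(L)}(y)=\inf_z\{\varphi_*(z)+L|y-z|\}$ are convex and $L$-Lipschitz, and they increase to $\varphi_*$. As $\varphi_*(y)\ge c|y|-C$, dominated convergence gives

$$R(f_L)\le E_0\varphi_*+\log\int e^{-\varphi^{(L)}}\to R(f_*).$$

By (4), the Kullback–Leibler divergence satisfies $\mathrm{KL}(f_*,f_L)\le R(f_L)-R(f_*)$. Thus $f_L\to f_*$ in $L^1$, and every sequence of values of $L$ tending to infinity has a subsequence along which the convergence holds almost everywhere. By convexity, $-\log f_L$ then converges everywhere in the interior of $\{\varphi_*<\infty\}$, and $\psi_L\to\psi_*$ at the continuity points of $\psi_*$ (Rockafellar 1970, Theorems 10.8 and 24.5). Uniform integrability now gives $\|\psi_L-\psi_*\|_0\to0$. Hence $E_0\psi_*=0$ and $I_*\le J_*\le(I_*I_0)^{1/2}$.

The Cramér–Rao inequality gives $E_0\psi_L^2=E_L\psi_L^2\ge1/\operatorname{Var}(f_L)$. By Lemma 1(a), $\operatorname{Var}(f_L)\to\operatorname{Var}(f_*)$. Together with (4), this yields

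$$1/J_*\le1/I_*\le\operatorname{Var}(f_*)\le\operatorname{Var}(\epsilon_1),$$

which completes (5). If $p_0$ is log-concave, then $f_*=p_0$ and $I_*=J_*=I_0$. For normal $p_0$ this gives $1/J_*=\operatorname{Var}(\epsilon_1)$.

Conversely, suppose $1/J_*=\operatorname{Var}(\epsilon_1)$. By (4), $p_0$ and $f_*$ have the same mean, and the continuous function $t\mapsto(E_0-E_*)|y-t|$ is nonnegative. Its integral is $\operatorname{Var}(\epsilon_1)-\operatorname{Var}(f_*)=0$, so it vanishes and $p_0=f_*$. Then $I_0\operatorname{Var}(\epsilon_1)=1$, which forces $p_0$ to be normal. ∎

The second assumption concerns the covariates, which are non-random and may depend on $n$.

**Assumption 2.** *$\max_i\|x_i\|\le B$ for a constant $B$, $\sum_ix_i=0$, and $D_n:=n^{-1}\sum_ix_ix_i^T$ converges to a positive definite matrix $D$.*

Let $\mathbb F_n$ be the empirical distribution function of the errors. For $t\in[-\infty,\infty]$ and $b\in\mathbb R^d$, put

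$$W_n(t,b)=n^{-1/2}\sum_{i=1}^nx_i\big\{1_{(\epsilon_i<t+x_i^Tb)}-F_0(t+x_i^Tb)\big\}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and fix $A>0$. With probability tending to one, $\int|\mathbb F_n-F_0|\le n^{-c}$, and for all $s,t\in[-\infty,\infty]$ and $\|b\|\le A$,*

$$\|W_n(t,b)-W_n(s,0)\|\le C\log n\,\big(|F_0(t)-F_0(s)|+\|b\|+n^{-1}\big)^{1/2}.$$

The last assumption specifies the prior and the number of levels.

**Assumption 3.**

*(i) Under the prior $\Pi$, the parameters $\beta,\mu_1,\dots,\mu_K$ are independent. The density $\pi$ of $\beta$ is bounded, and is continuous and positive at $\beta_0$. Each $\mu_j$ has a density $g$ with $g(t)\ge ce^{-C|t|^r}$ for some $r\ge1$.*

*(ii) $K=K_n$ and $\sigma=\sigma_n$ are non-random, $n^\gamma\le K\le n^{1-\gamma}$ for some $\gamma>0$, $L\to\infty$, and $\log L/\log n\to0$.*

For example, one may use normal priors with $K=\lceil\sqrt n\rceil$ and $\sigma=K/\log n$. These choices do not depend on $p_0$. Since (3) is symmetric in the $\mu_j$, restricting the prior to $\mu_1\le\dots\le\mu_K$ does not change the posterior of $(\beta,f_\mu)$.

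**Lemma 3.** *Under Assumptions 1 and 3, there is $c>0$ such that for large $n$,*

$$\Pi\big(R(f_\mu)\le R(f_L)+n^{-c}\big)\ge\exp(-n^{1-c}).$$

Lemmas 2 and 3 are proved in Appendix B. The posterior $\Pi(\cdot\mid Y_{1:n})$ is formed from the normalized likelihood $\prod_if_\mu(Y_i-x_i^T\beta)$. Define

$$Z_n(\psi)=n^{-1/2}\sum_{i=1}^nx_i\psi(\epsilon_i),\qquad\hat\beta_n=\beta_0+n^{-1/2}(J_*D)^{-1}Z_n(\psi_*).$$

**Theorem 2.** *In model (1), under Assumptions 1, 2 and 3, the following hold.*

*(a) The total variation distance between the posterior of $\beta$ and $N\big(\hat\beta_n,(nJ_*D)^{-1}\big)$ tends to zero in probability, and $\sqrt n(\hat\beta_n-\beta_0)\Rightarrow N(0,I_*J_*^{-2}D^{-1})$.*

*(b) Let $v\ne0$ and $z=\Phi^{-1}(1-\alpha/2)$. The coverage of the equal-tailed $1-\alpha$ credible interval for $v^T\beta$ converges to*

$$2\Phi\big(z\sqrt{J_*/I_*}\big)-1\ \ge\ 1-\alpha.$$

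*Its length, multiplied by $\sqrt n$, converges in probability to $2z(v^TD^{-1}v/J_*)^{1/2}$. This is smaller than the least squares value $2z\{\operatorname{Var}(\epsilon_1)\,v^TD^{-1}v\}^{1/2}$ unless $p_0$ is normal, when the two are equal. If $p_0$ is log-concave, the limiting coverage is $1-\alpha$ and both covariance matrices in (a) equal the information bound.*

*(c) For every $\eta>0$, $\Pi(\|\psi_\mu-\psi_*\|_0>\eta\mid Y_{1:n})\to0$ in probability.*

**Proof.** We work on the event of Lemma 2, with $A$ chosen in Step 2, intersected with the event $n^{-1}\sum_i|\epsilon_i|\le E|\epsilon_1|+1$. Note that $L\log n=o(n^\kappa)$ for every $\kappa>0$. For $f=e^{-\varphi}\in\mathcal F_L$ and $b=\beta-\beta_0$, write

$$\ell_n(b,f)=-\sum_i\varphi(\epsilon_i-x_i^Tb),\qquad\Delta_n(b,f)=\ell_n(b,f)-\ell_n(0,f).$$

*Step 1: expansion of the likelihood.* We have $\Delta_n(b,f)=\int_0^1\sum_ix_i^Tb\,\psi(\epsilon_i-sx_i^Tb)\,ds$. Substitute $\psi(y)=\psi(\infty)-\int1_{(y<t)}\,d\psi(t)$ and use $\sum_ix_i=0$. This gives

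$$\Delta_n(b,f)=-\int_0^1\!\!\int\Big[\sqrt n\,b^TW_n(t,sb)+\sum_ix_i^Tb\,\{F_0(t+sx_i^Tb)-F_0(t)\}\Big]d\psi(t)\,ds,\tag{8}$$

and likewise $Z_n(\psi)=-\int W_n(t,0)\,d\psi(t)$. The sum in (8) is nonnegative, and $W_n(-\infty,0)=0$. So Lemma 2 gives

$$\Delta_n(b,f)\le CL\sqrt n\log n\qquad(\|b\|\le A,\ f\in\mathcal F_L).\tag{9}$$

Now let $b=h/\sqrt n$ with $h$ bounded. By Lemma 2, $W_n(t,sb)=W_n(t,0)+O(n^{-1/4}\log n)$. By the Hölder continuity of $p_0$, the sum in (8) is $s\,p_0(t)h^TD_nh+O(n^{-1/4})$. Therefore, uniformly in $f\in\mathcal F_L$,

$$\Delta_n(h/\sqrt n,f)=h^TZ_n(\psi)-\tfrac12E_0(\psi\psi_0)\,h^TD_nh+O(Ln^{-1/4}\log n).\tag{10}$$

*Step 2: concentration of the error density.* Since $\varphi$ is $L$-Lipschitz,

$$|\ell_n(0,f)+nR(f)|\le nL\int|\mathbb F_n-F_0|\le Ln^{1-c}.\tag{11}$$

Also $|\Delta_n(b,f)|\le LB$ when $\|b\|\le1/n$, and this ball has prior probability at least $cn^{-d}$. With Lemma 3, the denominator of the posterior is at least $\exp\{-nR(f_L)-n^{1-c_1}\}$ for some $c_1>0$.

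For the numerator, first consider large $b$. Let $w(b)=\min_yn^{-1}\sum_i|\epsilon_i-x_i^Tb-y|$. Inequality (13) in Appendix A gives

$$-\ell_n(b,f)/n\ge\inf_{M>0}\{Mw(b)-\log M-1\}=\log w(b).$$

A bound of this kind is Lemma 3.1 of Dümbgen et al. (2011). Since $\sum_ix_i=0$,

$$w(b)\ge\frac1{2n}\sum_i|x_i^Tb|-\frac1n\sum_i|\epsilon_i|\ge\frac{b^TD_nb}{2B\|b\|}-E|\epsilon_1|-1 .$$

As $R(f_L)$ is nonincreasing in $L$, we can fix $A$ so that $\ell_n(b,f)\le-n\{R(f_L)+1\}$ for all $\|b\|>A$, all $f\in\mathcal F_L$ and all large $n$.

Next let $\mathcal N_n=\{f\in\mathcal F_L:R(f)\le R(f_L)+n^{-c_2}\}$, where $0<c_2<c_1$ is small. By (9) and (11), $\ell_n(b,f)\le-nR(f_L)-\frac12n^{1-c_2}$ for $\|b\|\le A$ and $f\notin\mathcal N_n$. Comparing both bounds with the denominator gives $\Pi(f_\mu\notin\mathcal N_n\mid Y_{1:n})\to0$.

By Lemma 1(c), $\|\psi-\psi_L\|_0\le n^{-c_3}$ on $\mathcal N_n$ for some $c_3\in(0,1)$. With Theorem 1, this proves (c). It also shows that $E_0(\psi\psi_0)\to J_*$ uniformly on $\mathcal N_n$.

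*Step 3: the linear term.* Let $f\in\mathcal N_n$, $\chi=\psi-\psi_L$ and $m=\lceil n^{c_3}\rceil$. Choose $-\infty=t_0<\dots<t_m=\infty$ with $F_0(t_k)=k/m$. Let $\widetilde W$ agree with $W_n(\cdot,0)$ at these points and be affine in $F_0(t)$ between them. Then $\widetilde W(\pm\infty)=0$, and by Lemma 2,

$$\|W_n(t,0)-\widetilde W(t)\|\le Cm^{-1/2}\log n,\qquad\|\widetilde W'(t)\|\le Cm^{1/2}(\log n)\,p_0(t).$$

The total variation of $\chi$ is at most $4L$. Integrating $\int\widetilde W\,d\chi$ by parts, we obtain

$$\|Z_n(\psi)-Z_n(\psi_L)\|\le C\log n\,\big(Lm^{-1/2}+m^{1/2}n^{-c_3}\big)\to0 .$$

Further, $E\|Z_n(\psi_L)-Z_n(\psi_*)\|^2\le B^2\|\psi_L-\psi_*\|_0^2\to0$. By Lindeberg's theorem, $Z_n(\psi_*)\Rightarrow N(0,I_*D)$.

*Step 4: the posterior of the slope.* Put $Q_n(h)=h^TZ_n(\psi_*)-\frac12J_*h^TDh$. By (10) and Steps 2 and 3, $\Delta_n(h/\sqrt n,f)-Q_n(h)\to0$ in probability, uniformly over $f\in\mathcal N_n$ and bounded $h$.

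To handle large $h$ we use concavity, as in Hjort and Pollard (1993). If $H$ is large, then with probability arbitrarily close to one for large $n$, we have $\Delta_n(h/\sqrt n,f)\le-H$ for all $\|h\|=H$ and $f\in\mathcal N_n$. Since $\Delta_n(\cdot,f)$ is concave and vanishes at zero, it follows that $\Delta_n(h/\sqrt n,f)\le-\|h\|$ for $\|h\|\ge H$. As $\pi$ is bounded and continuous at $\beta_0$,

$$\sup_{f\in\mathcal N_n}\int\big|\pi(\beta_0+h/\sqrt n)\,e^{\Delta_n(h/\sqrt n,f)}-\pi(\beta_0)\,e^{Q_n(h)}\big|\,dh\to0$$

in probability. The integral $\int e^{Q_n}$ is bounded away from zero. Hence the posterior of $\beta$ given $\mu$ approaches the normal law in (a) in total variation, uniformly over $f_\mu\in\mathcal N_n$. Averaging over the posterior of $\mu$ and using Step 2 proves (a).

By (a), the credible interval has end points $v^T\hat\beta_n\pm z\{v^TD^{-1}v/(nJ_*)\}^{1/2}+o_P(n^{-1/2})$. Part (b) now follows from Theorem 1. ∎

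**Remark 1** (What the intercepts estimate). By part (c), the centered and scaled counting function of the intercepts estimates the score $\psi_*$. The fraction of intercepts below $y$ is $\frac12+\psi_\mu(y)/(2L)$, which tends to $1/2$ and not to $F_0(y)$. So the warning of Sriram et al. (2016) about the quantiles remains in force.

**Remark 2** (Other priors). The proof uses the prior on $\mu$ only through Lemma 3 and the fact that $f_\mu\in\mathcal F_L$. Theorem 2 therefore holds for any sequence of priors on $\mathcal F_L$ that are independent of $\beta$ and satisfy the conclusion of Lemma 3.

**Remark 3** (Centering). Centering bounded covariates at their sample mean adds a bounded intercept, depending on $n$, to (1). Subtracting it from the $Y_i$ and the $\mu_j$ shifts $g$ by a bounded amount, which preserves the lower bound in Assumption 3(i).

## 3 The Two Likelihoods with a Fixed Number of Levels

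We now fix $K$ and $\sigma$ and work at the population level. The expansion (10) does not involve the normalizing constant, so it holds for both likelihoods. Put

$$I(\mu)=\operatorname{Var}\psi_\mu(\epsilon_1),\qquad J(\mu)=\sigma^{-1}\sum_jp_0(\mu_j).$$

When $J(\mu)>0$ and $\mu$ is held fixed, the limiting posterior variance of the slope is $J/I$ times the sampling variance of its center. The two likelihoods differ only in the value of $\mu$ that they select.

The pseudo-likelihood selects $\mu_j=F_0^{-1}(\tau_j)$. For $\tau_j=j/(K+1)$, the count $\#\{j:\mu_j\le\epsilon_1\}$ is then uniform on $\{0,\dots,K\}$. Hence $I=K(K+2)/(12\sigma^2)$ and

$$\frac JI\le\frac{12\,\sigma\sup p_0}{K+2}.$$

This tends to zero as $K/\sigma\to\infty$, which is the standard sandwich explanation of the narrow intervals. For the normalized likelihood there is a bound in the opposite direction.

**Proposition 1.** *Let $p_0$ be continuous with finite mean, and let $\mu\in\mathbb R^K$ be any local minimizer of $\mu\mapsto R(f_\mu)$. Then*

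$$J(\mu)\ge I(\mu)-\frac1{4\sigma^2}.$$

**Proof.** Let $F_\mu$ be the distribution function of $f_\mu$. Differentiating (3) gives

$$\frac{\partial R}{\partial\mu_j}=\frac{F_0(\mu_j)-F_\mu(\mu_j)}\sigma,\qquad\nabla^2R=\frac1\sigma\operatorname{diag}\{p_0(\mu_j)-f_\mu(\mu_j)\}+\frac1{\sigma^2}\Gamma,\tag{12}$$

where $\Gamma$ is the covariance matrix of the indicators $1_{(y\le\mu_j)}$ under $f_\mu$. These expressions are continuous in $\mu$, including at ties.

Since the gradient vanishes, $\psi_\mu$ has the same law under $p_0$ and $f_\mu$. Hence $I(\mu)=\int\psi_\mu^2f_\mu=\sigma^{-1}\sum_jf_\mu(\mu_j)$. Order the $\mu_j$ increasingly and let $s_j=(-1)^j$. Since the Hessian is nonnegative definite,

$$0\le s^T(\nabla^2R)s=J(\mu)-I(\mu)+\sigma^{-2}s^T\Gamma s .$$

The sum $\sum_js_j1_{(y\le\mu_j)}$ takes only the values $0$ and $(-1)^K$. Its variance $s^T\Gamma s$ is therefore at most $1/4$. ∎

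Equivalently, $J/I\ge1-1/(4V)$, where $V$ is the variance of the number of fitted intercepts below $\epsilon_1$. The ratio cannot be much below one once the error ranges over several intercepts.

**Remark 4.** Proposition 2 of Sriram et al. (2016) states that for $\tau=(1/4,3/4)$ and $\sigma=1$, the risk is minimized with both intercepts at the median. This needs a further condition. At that point $f_\mu$ is a unit-scale Laplace density, and (12) with $s=(-1,1)$ shows that a minimum requires $p_0(\text{median})\ge1/2$. The standard normal density fails this condition. Their conclusion that the intercepts can miss the quartiles is unaffected.

## 4 Examples

The limits in Theorem 2 can be computed exactly in several cases.

*4.1. Log-concave errors.* Here $I_*=J_*=I_0$. Under Assumption 1 the posterior is first-order equivalent to the one obtained with $p_0$ known, whether or not $p_0$ is symmetric.

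*4.2. Infinite variance.* For the rescaled $t_2$ density $p_0(y)=\frac12(1+y^2)^{-3/2}$, the projection is $f_*(y)=\frac12e^{-|y|}$ (Dümbgen et al. 2011, Example 2.9). Thus $I_*=1$ and $J_*=2p_0(0)=1$. The coverage is exact although the model is misspecified.

*4.3. Scale mixtures of Laplace densities.* Let $\epsilon_1=SU$, where $U$ is standard Laplace and $S>0$ is independent of $U$ with $E(S^2+S^{-2})<\infty$. Assumption 1 holds, by the convexity of Fisher information. Put $\bar s=ES$. Since $s\mapsto se^{-|t|/s}$ is convex,

$$E|\epsilon_1-t|=|t|+E\,Se^{-|t|/S}\ge|t|+\bar se^{-|t|/\bar s},$$

with equality at $t=0$. So the Laplace density with scale $\bar s$ satisfies both relations in (4). These relations imply that it minimizes $R$, so it is the projection. Hence $I_*=\bar s^{-2}$, $J_*=E(S^{-1})/\bar s$, and

$$J_*/I_*=E(S)\,E(S^{-1}).$$

The intervals are strictly conservative unless $S$ is constant, and the ratio can be arbitrarily large.

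Table 1: Limiting variance factors and limiting coverage of the 95% credible interval. In the last row $S$ equals 1 or 4 with equal probability.

| Errors | Center, $I_*/J_*^2$ | Posterior, $1/J_*$ | Least squares | Coverage |
|---|---|---|---|---|
| Standard normal | 1 | 1 | 1 | 95% |
| Standard logistic | 3 | 3 | 3.29 | 95% |
| Standard Laplace | 1 | 1 | 2 | 95% |
| Rescaled $t_2$ | 1 | 1 | $\infty$ | 95% |
| Laplace mixture | 2.56 | 4 | 17 | 98.6% |

## 5 Conclusion

The two versions of the joint ALD likelihood serve different purposes. The pseudo-likelihood locates the quantiles but can overstate the information about a common slope. The normalized likelihood gives up the quantiles and estimates a score function. Under Assumptions 1–3, its credible intervals for the slope are asymptotically valid and no longer than those of least squares.

Theorem 2 is asymptotic, and for fixed $K$ we have proved only the population bound of Proposition 1. We have also assumed that every slope is common to all quantiles. The simulation in Section 4.2 of Sriram et al. (2016) includes a second covariate whose slope varies with the level. Whether normalization protects the common slope in that setting remains open.

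## Appendix

### A Proof of Lemma 1

*Existence and part (a).* Let $f=e^{-\varphi}$ be a log-concave density with maximum $M$, attained at $y_0$. Put $s=\varphi(y)-\varphi(y_0)$. Integrating over the segment from $y_0$ to $y$ and using convexity,

$$1\ge M|y-y_0|\,\frac{1-e^{-s}}s\ge\frac{M|y-y_0|}{1+s}.$$

Thus

$$\varphi(y)\ge M|y-y_0|-\log M-1.\tag{13}$$

Since $E|\epsilon_1-y_0|\ge c(1+|y_0|)$, we get $R(f)\ge cM(1+|y_0|)-\log M-1$. For $L\ge1$ the class $\mathcal F_L$ contains the standard Laplace density, so we may restrict attention to $f$ with $R(f)\le E|\epsilon_1|+\log2$. For such $f$, the quantities $M$, $1/M$ and $|y_0|$ are bounded by constants depending only on $p_0$. Then (13) gives $f(y)\le Ce^{-c|y|}$. The Arzelà–Ascoli theorem and dominated convergence yield a minimizer $f_L=e^{-\varphi_L}$, and it satisfies (a).

*Part (b).* Let $k(y,t)=|y-t|-|t|$ for real $t$, and $k(y,\pm\infty)=\mp y$. Every convex $L$-Lipschitz function can be written as

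$$\varphi(y)=\varphi(0)+L\int k(y,t)\,\lambda(dt),$$

where $\lambda$ is the probability measure on $[-\infty,\infty]$ with $\lambda[-\infty,y]=\frac12+\psi(y)/(2L)$. On the real line, $d\psi=2L\,d\lambda$. Let $\lambda_L$ correspond to $\varphi_L$, and define

$$G(t)=(E_0-E_L)\,k(\cdot,t).$$

Since $|k(y,t)|\le|y|$, the function $G$ is continuous on $[-\infty,\infty]$. On the real line,

$$G'=2(F_0-F_L),\qquad G''=2(p_0-f_L).$$

For real $t$ and $s\in[0,1]$, the density proportional to $\exp\{-(1-s)\varphi_L(y)-sL|y-t|\}$ lies in $\mathcal F_L$. The right derivative of its risk at $s=0$ is $L\{G(t)-\int G\,d\lambda_L\}$, and this must be nonnegative. Hence $\lambda_L$ is supported on the set where $G$ attains its minimum $G_{\min}$. At real points of this set, $G'=0$ and $G''\ge0$. This is (b).

*Part (c).* By the preceding representation,

$$\delta=E_0(\varphi-\varphi_L)=\mathrm{KL}(f_L,f)+L\int(G-G_{\min})\,d\lambda,\tag{14}$$

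and both terms are nonnegative. Put $q=f-f_L$ and $\chi=\psi-\psi_L$. Pinsker's inequality gives $\|q\|_1\le(2\delta)^{1/2}$. Members of $\mathcal F_L$ are bounded by $L/2$, so $q$ is $L^2$-Lipschitz and $\|q\|_\infty\le L\|q\|_1^{1/2}$. Since $\chi f_L=-q'-\psi q$,

$$E_L\chi^2=\int q\,d\chi-\int\chi\psi q\le4L\|q\|_\infty+2L^2\|q\|_1\le CL^2\delta^{1/4}.$$

It remains to pass from $E_L$ to $E_0$. Since $G''\le2\|p_0\|_\infty$,

$$G_{\min}\le G(t)+sG'(t)+s^2\|p_0\|_\infty\quad\text{for all real }s.$$

Minimizing over $s$ gives $(F_0-F_L)^2\le\|p_0\|_\infty(G-G_{\min})$. Also $|d(\chi^2)|\le4L(d\psi+d\psi_L)$, and $F_0=F_L$ on the support of $d\psi_L$. By (6), Jensen's inequality and (14),

$$|(E_0-E_L)\chi^2|\le8L^2\int_{\mathbb R}|F_0-F_L|\,d\lambda\le8L^2\big(\|p_0\|_\infty\,\delta/L\big)^{1/2}.$$

Adding the two bounds proves (c). ∎

### B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $V(y)=F_0(y)\{1-F_0(y)\}$, so that $V(y)\le C(1+|y|)^{-1-a}$. For $0<\theta\le1/2$,

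$$E|\mathbb F_n(y)-F_0(y)|\le\min\{2V(y),(V(y)/n)^{1/2}\}\le2V(y)^{1-\theta}n^{-\theta}.$$

Choose $\theta$ with $(1+a)(1-\theta)>1$, integrate over $y$ and apply Markov's inequality. This gives the first claim.

For the second, write $\omega=|F_0(t)-F_0(s)|+\|b\|+1/n$. Each coordinate of $\sqrt n\{W_n(t,b)-W_n(s,0)\}$ is a sum of independent centered variables bounded by $2B$. Their total variance is at most $Cn\omega$, and $n\omega\ge1$. By Bernstein's inequality, the claimed bound fails at a given $(s,t,b)$ with probability at most $n^{-C'}$, where $C'$ can be made arbitrarily large by increasing $C$. A union bound gives the claim on a grid of mesh $1/n$ in $\{|s|,|t|\le n^2,\ \|b\|\le A\}$, since the grid has polynomially many points.

Moving $(t,b)$ to the nearest grid point $(t',b')$ changes only those indicators for which $|\epsilon_i-t'-x_i^Tb'|\le(1+B)/n$. The number of such $i$ has bounded mean. By Bernstein's inequality again, it is at most $C\log n$ at all grid points, with probability tending to one. Each term involving $F_0$ changes by $O(1/n)$. So $W_n$ changes by $O(n^{-1/2}\log n)$ and $\omega$ by at most a constant factor. The same applies to $s$.

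Finally, $\max_i|\epsilon_i|\le n^2/2$ with probability tending to one. On this event, replacing an argument beyond $\pm n^2$ by $\pm n^2$ changes no indicator, and changes each term involving $F_0$ by $O(n^{-2})$. ∎

**Proof of Lemma 3.** Let $T=n^{\gamma/(2r)}$. Let $\lambda^T$ be the image of $\lambda_L$ under the map $t\mapsto t^T:=\max\{-T,\min(t,T)\}$. Let $t_j$ be the $(j-\frac12)/K$ quantile of $\lambda^T$. We use three facts:

- $0\le k(y,t^T)-k(y,t)\le2(|y|-T)_+$;
- the distribution functions of $\lambda^T$ and of the uniform measure on $t_1,\dots,t_K$ differ by at most $1/(2K)$;
- $|k(y,t)-k(y,t')|\le2|t-t'|$.

Suppose $\max_j|\mu_j-t_j|\le1/n$, and put $\tilde\varphi=\varphi_L(0)+(L/K)\sum_jk(\cdot,\mu_j)$. With $\eta(y)=L|y|/K+2L/n$, the three facts give

$$-\eta(y)\le\tilde\varphi(y)-\varphi_L(y)\le\eta(y)+2L(|y|-T)_+ .$$

Since $f_\mu=e^{-\tilde\varphi}/\int e^{-\tilde\varphi}$,

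$$R(f_\mu)-R(f_L)\le E_0\eta+2LE(|\epsilon_1|-T)_++\log E_Le^{\eta}\le CL\big(K^{-1}+n^{-1}+T^{-a}\big).$$

The last step uses Assumption 1, Lemma 1(a) and $L/K\to0$. By Assumption 3(ii), the right side is at most $n^{-c}$ for some $c>0$. By Assumption 3(i), these values of $\mu$ have prior probability at least

$$\exp\{-CK(T^r+\log n)\}\ge\exp(-Cn^{1-\gamma/2}).$$

Decreasing $c$ if necessary completes the proof. ∎

## References

CHAE, M., KIM, Y. and KLEIJN, B.J.K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**, 1465–1487.

CHERNOFF, H. and SAVAGE, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**, 972–994.

DÜMBGEN, L., SAMWORTH, R. and SCHUHMACHER, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39**, 702–730.

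FENG, O.Y., KAO, Y.-C., XU, M. and SAMWORTH, R.J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

HAN, D., KOBAYASHI, G. and SUGASAWA, S. (2026). Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.

HJORT, N.L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

KLEIJN, B.J.K. and VAN DER VAART, A.W. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* **6**, 354–381.

KOENKER, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* **2**, 323–325.

MARIUCCI, E., RAY, K. and SZABÓ, B. (2020). A Bayesian nonparametric approach to log-concave density estimation. *Bernoulli* **26**, 1070–1097.

RAWAT, N., YADAV, R. and PRAJAPATI, D. (2026). A Bayesian scale-mixture power-asymmetric model for quantile regression with an application to tail-risk forecasting. arXiv:2611.36600.

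ROCKAFELLAR, R.T. (1970). *Convex Analysis.* Princeton University Press.

SRIRAM, K. (2015). A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Statist. Probab. Lett.* **107**, 18–26.

SRIRAM, K., RAMAMOORTHI, R.V. and GHOSH, P. (2016). On Bayesian quantile regression using a pseudo-joint asymmetric Laplace likelihood. *Sankhyā A* **78**, 87–104.

YANG, Y., WANG, H.J. and HE, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *Int. Stat. Rev.* **84**, 327–344.

YU, K. and MOYEED, R.A. (2001). Bayesian quantile regression. *Statist. Probab. Lett.* **54**, 437–447.

ZOU, H. and YUAN, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108–1126.
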